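# A short proof of the Matérn tail rate for a multi-resolution Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nychka, Bandyopadhyay, Hammerling, Lindgren and Sain considered an infinite sum of independent planar Matérn fields of smoothness one, each convolved with a rescaled Wendland function of order $K$. They showed that for geometrically decreasing scales $\theta_l$ and weights $\theta_l^{2\mu}$, with $0<\mu<4+2K$, the spectral density has the same tail order as that of a Matérn field of smoothness $\mu$. This note gives a simpler proof over the same parameter range. The lower bound comes from one term of the sum and the upper bound from two geometric series. Only the upper half of Wendland's Fourier estimate is needed, and it is derived here by integration by parts and Fourier inversion. The resulting comparison with the Matérn density holds at all frequencies.

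**Keywords:** Multi-resolution, Spectral density, Matérn covariance, Wendland function, Process convolution

## 1 Introduction

The small-scale behavior of a stationary spatial process is governed by the tail of its spectral density. It is therefore useful to know which tails a model can produce. For the multi-resolution (MR) model behind the `LatticeKrig` package, Nychka et al. (2013) (N2013) studied this question through a continuous analog,

$$g(\boldsymbol x)=\sum_{l=1}^\infty \sqrt{\alpha_l}\,g_l(\boldsymbol x), \tag{1}$$

where the $g_l$ are independent copies of one smooth field, shrunk to scales $\theta_l$. Their Theorem 4.1 says that for geometric scales and weights, within a range set by the basis function, the spectrum of $g$ has a Matérn tail whose order is determined by the two sequences.

The proof in N2013, which is the only earlier proof of the theorem known to us, starts from the two-sided Fourier estimate of Wendland (1998). One lemma then compares the sum of a unimodal function with its integral. A second finds the maximum of the relevant function and estimates the integral through two changes of variable.

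None of these steps is needed here. At a high frequency $r$, the levels that matter are those with $\theta_l r$ of order one. One such level already gives the lower bound, simply because the basis function has a nonzero integral. The contributions of the finer and coarser levels are dominated by two geometric series, and this gives the upper bound. In particular, the delicate half of Wendland's estimate, a positive lower bound at every frequency, plays no part. We prove the remaining half directly, so that the argument rests only on calculus and basic properties of the Fourier transform.

The devices used are classical. Bounding a sum over dilations by geometric series, and from below by a single term, is routine in Littlewood–Paley theory and in the study of wavelet frames (see Daubechies 1992, Chapter 3). The smoothness of the basis function at its knots is due to Wendland (1995), and our passage from three dimensions to two is the familiar method of descent. Explicit formulas that also yield the Fourier decay are given by Ward (2011) in odd dimensions and by Chernih and Hubbert (2014) for a larger family. Related weighted sums over scales appear in the multiscale kernels of Opfer (2006) and the multivariate MR model of Kleiber et al. (2019). The contribution of this note is the simplified proof; the theorem belongs to N2013.

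Section 2 defines the process and Section 3 states the result. Section 4 discusses other basis functions, and the proofs are in the Appendix.

## 2 The spatial model

### 2.1 Wendland basis functions

For an integer $K\ge0$, the two-dimensional Wendland function of order $K$ (Wendland 1995) is zero for $t>1$ and is given on $[0,1]$ by

$$\phi=c_K\,\mathcal I^K\big[(1-t)^{K+2}\big],\qquad (\mathcal If)(t)=\int_t^1 sf(s)\,ds, \tag{2}$$

where $c_K>0$ is chosen so that $\phi(0)=1$. For instance, $K=2$ gives $(1-t)^6(35t^2+18t+3)/3$. Write

$$\widetilde\phi(r)=\int_{\mathbb R^2}\phi(\|\boldsymbol x\|)\,e^{-i\boldsymbol\omega\cdot\boldsymbol x}\,d\boldsymbol x,\qquad r=\|\boldsymbol\omega\|.$$

This function is real, bounded and continuous. Moreover $\widetilde\phi(0)>0$, since $\phi>0$ on $[0,1)$.

### 2.2 The convolution process and its spectrum

Let $z_1,z_2,\dots$ be independent, mean zero, unit variance Gaussian Matérn fields on $\mathbb R^2$ with smoothness $\nu=1$ and ranges $\theta_l$. That is, $z_l$ has spectral density $\pi^{-1}\theta_l^2(1+\theta_l^2r^2)^{-2}$. The components of (1) are

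$$g_l(\boldsymbol x)=\int_{\mathbb R^2}\theta_l^{-2}\phi(\|\boldsymbol x-\boldsymbol u\|/\theta_l)\,z_l(\boldsymbol u)\,d\boldsymbol u,$$

and the weights $\alpha_l$ are positive and summable. The convolution multiplies the spectral density of $z_l$ by $\widetilde\phi(\theta_lr)^2$, and the spectral densities of independent fields add. Hence $g$ has spectral density

$$S(r)=\sum_{l=1}^\infty\alpha_l\theta_l^2F(\theta_lr),\qquad F(t)=\frac{\widetilde\phi(t)^2}{\pi(1+t^2)^2}. \tag{3}$$

Up to a normalizing constant, this is the series studied in the Appendix of N2013.

## 3 Properties of the spectral density

A planar Matérn field with unit range and smoothness $\mu$ has spectral density proportional to $(1+r^2)^{-(\mu+1)}$. We compare $S$ directly with this function.

**Theorem 3.1** *Let $S$ be the density (3), built from the Wendland function of order $K$ and Matérn fields with $\nu=1$. Take $\alpha_l=e^{-2\beta_1l}$ and $\theta_l=e^{-\beta_2l}$, where $\beta_1,\beta_2>0$ and $\mu=\beta_1/\beta_2$ satisfies $\mu+1<5+2K$. Then there are constants $0<B_1,B_2<\infty$ such that*

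$$B_1\le(1+r^2)^{\mu+1}S(r)\le B_2\qquad\text{for all }r\ge0. \tag{4}$$

*Consequently, for every $r_0>0$ there are constants $0<A_1,A_2<\infty$ such that*

$$A_1<S(r)\,r^{2\mu+2}<A_2\qquad\text{for all }r\ge r_0. \tag{5}$$

Statement (5) is Theorem 4.1 of N2013, where it is presented as a tail estimate with the range of $r$ left implicit. A neighborhood of the origin has to be excluded, because $S$ is bounded and so $S(r)r^{2\mu+2}\to0$ as $r\to0$.

The choice $\beta_2=\log2$, $\beta_1=\mu\log2$ recovers their Corollary 4.1.

**Corollary 3.1** *If $\theta_l=2^{-l}$ and $\alpha_l=\theta_l^{2\mu}$ with $0<\mu<4+2K$, then the density (3) lies between two positive multiples of the planar Matérn spectral density of smoothness $\mu$.*

## 4 Discussion and Conclusions

The proof explains the condition on the parameters. The series over the fine levels always converges, and $\mu+1<5+2K$ is exactly what makes the ratio of the series over the coarse levels less than one.

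It also shows how little is required of the basis function. Let $\phi$ be any real, bounded, compactly supported radial kernel with $\widetilde\phi(0)\ne0$ and $\widetilde\phi(r)=O(r^{-m})$ as $r\to\infty$, for some $m\ge0$. The proof of Theorem 3.1, with $N=4+2m$, then gives (4) for $0<\mu<1+m$. Positive definiteness is not used. Since $m=0$ is always available, every such kernel can produce the $r^{-3}$ tail of the exponential covariance. This supports the conjecture of N2013 that the Wendland family can be replaced by other kernels, as far as the spectrum of the convolution model is concerned. Like the original theorem, it makes no assertion about the finite lattice model.

## References

Chernih, A. and S. Hubbert (2014), "Closed form representations and properties of the generalised Wendland functions." *Journal of Approximation Theory*, 177, 17–33.

Daubechies, I. (1992), *Ten Lectures on Wavelets*. SIAM, Philadelphia.

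Kleiber, W., D. Nychka, and S. Bandyopadhyay (2019), "A model for large multivariate spatial data sets." *Statistica Sinica*, 29, 1085–1104.

Nychka, D., S. Bandyopadhyay, D. Hammerling, F. Lindgren, and S. Sain (2013), "A multi-resolution Gaussian process model for the analysis of large spatial data sets." Manuscript of August 13, 2013, whose numbering is followed here. Published version: *Journal of Computational and Graphical Statistics*, 24 (2015), 579–599.

Opfer, R. (2006), "Multiscale kernels." *Advances in Computational Mathematics*, 25, 357–380.

Ward, J. P. (2011), "$L^p$ error estimates for approximation by Sobolev splines and Wendland functions on $\mathbb R^d$." arXiv:1103.5997.

Wendland, H. (1995), "Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree." *Advances in Computational Mathematics*, 4, 389–396.

Wendland, H. (1998), "Error estimates for interpolation by compactly supported radial basis functions of minimal degree." *Journal of Approximation Theory*, 93, 258–272.

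## Appendix

### Proof of Theorem 3.1

Put $q=e^{-\beta_2}$, $p=2\mu+2$ and $N=10+4K$, so that $0<q<1$ and $0<p<N$. Fix $r\ge0$ and let $t_l=q^l\sqrt{1+r^2}$ for $l\ge0$. Since $\alpha_l\theta_l^2=q^{lp}$, equation (3) becomes

$$(1+r^2)^{\mu+1}S(r)=\sum_{l=1}^\infty t_l^{\,p}\,F(\theta_lr), \tag{6}$$

a sum of nonnegative terms.

*Lower bound.* As $F$ is continuous and $F(0)>0$, there is a $\delta\in(0,1]$ with $F\ge F(0)/2$ on $[0,\delta]$. Let $l$ be the first index with $t_l<\delta$. Then $l\ge1$ because $t_0\ge1$, and so $t_l=qt_{l-1}\ge q\delta$. Also $\theta_lr\le t_l<\delta$. This one term of (6) is therefore at least $B_1=(q\delta)^pF(0)/2$.

*Upper bound.* The function $\widetilde\phi$ is bounded, and it is $O(r^{-2K-3})$ by the lemma below. Thus $F(t)\le C(1+t^2)^{-N/2}$ for some constant $C$. Since $1+\theta_l^2r^2\ge\max(1,t_l^2)$, the sum (6) is at most

$$C\sum_{t_l\le1}t_l^{\,p}+C\sum_{t_l>1}t_l^{\,p-N}\le\frac{C}{1-q^p}+\frac{C}{1-q^{N-p}}=B_2,$$

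each sum on the left being a geometric progression whose terms are at most one.

This proves (4). For $r\ge r_0$ the ratio $r^2/(1+r^2)$ lies between $r_0^2/(1+r_0^2)$ and $1$, and (5) follows. $\square$

### A lemma on the basis function

The following estimate is the upper half of the bound that N2013 quote from Wendland (1998). A direct proof is included to keep the argument self-contained.

**Lemma A.1.** *For the function (2) there is a constant $C$ with $|\widetilde\phi(r)|\le Cr^{-2K-3}$ for all $r>0$.*

**Proof** The operator $\mathcal I$ raises the order of a zero at $t=1$ by one, and it sends $t^j$ to $(1-t^{j+2})/(j+2)$. So on $[0,1]$, $\phi$ is a polynomial with a zero of order $2K+2$ at $1$ and no odd power below $t^{2K+1}$. It follows that the compactly supported piecewise polynomial $w(t)=t\phi(|t|)$ has $2K+1$ continuous derivatives on $\mathbb R$. (Near the origin its only nonpolynomial terms are multiples of $t|t|^j$ with odd $j\ge2K+1$.)

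In spherical coordinates, the Fourier transform of $\phi(\|\cdot\|)$ on $\mathbb R^3$ at radial frequency $R>0$ is

$$\Psi(R)=\frac{2\pi}{R}\int_{-1}^1w(t)\sin(Rt)\,dt.$$

Integrate by parts $2K+3$ times on $[-1,0]$ and $[0,1]$. The boundary terms vanish or cancel at every step but the last, so $|\Psi(R)|\le C'R^{-2K-4}$.

Now fix $\boldsymbol\omega\in\mathbb R^2$ with $\|\boldsymbol\omega\|=r>0$. The continuous, compactly supported function

$$y\mapsto\int_{\mathbb R^2}\phi\big(\|(\boldsymbol x,y)\|\big)\,e^{-i\boldsymbol\omega\cdot\boldsymbol x}\,d\boldsymbol x$$

equals $\widetilde\phi(r)$ at $y=0$ and has the integrable Fourier transform $s\mapsto\Psi(\sqrt{r^2+s^2})$. Fourier inversion at $y=0$ gives

$$|\widetilde\phi(r)|\le\frac{C'}{2\pi}\int_{-\infty}^\infty\frac{ds}{(r^2+s^2)^{K+2}}=Cr^{-2K-3}.\qquad\square$$
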